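\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Analytic Neural Networks with Arbitrarily Triggered Synaptic Feedbacks:\\ The Critical Gain Is of Order $1/\ln\ln n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study analytic networks of $n$ leaky logistic neurons in which each neuron holds its synaptic feedback constant between its own triggering times. We ask how weak the coupling must be for no triggering rule to be needed. The coupling is measured by a gain $q$, a normalized spectral norm of the Hessian of the cost. The triggering times start at zero, tend to infinity and are otherwise arbitrary. We prove that all trajectories converge if $q\le 1/(8\ln\ln(9n)+11)$, whereas maximum-norm contraction guarantees this only for $q<n^{-1/2}$. The order is optimal: for every large $n$, some symmetric Hopfield network with $q=O(1/\ln\ln n)$ oscillates forever under some schedule. For local stability under all schedules the critical gain is $1$, whatever the size of the network. The convergence proof combines an energy identity with a chaining inequality. The oscillation uses saturated neurons as delay elements.
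\end{abstract}
\begin{IEEEkeywords}
Analytic neural network, Hopfield network, event-triggered feedback, total asynchronism, critical gain
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{e} consider the network
\begin{align}\label{model}
\begin{cases}
\dot x_i(t)=-d_ix_i(t)-\big[\nabla f(y(t^i_k))\big]_i+\theta_i,\\
y_i(t)=g(\lambda_ix_i(t)),\qquad t\in[t^i_k,t^i_{k+1}),
\end{cases}
\end{align}
for $i=1,\dots,n$. Here $d_i,\lambda_i>0$, $\theta_i\in\R$, the cost $f$ is analytic and $g(s)=1/(1+e^{-s})$. Neuron $i$ reads its synaptic feedback only at its triggering times $t^i_k$, while its leak acts continuously. A quadratic $f$ gives the Hopfield network with symmetric weights \cite{Hop}.

With continuous feedback, every trajectory converges, as Forti and Tesi proved \cite{FT}. Model \eqref{model} was introduced by Lu, Zheng, Yi and Chen \cite{LZYC,ZYLC}. Their rule selects the times $t^i_k$ so that an energy keeps decreasing, and evaluating it requires the states of the other neurons. It is natural to ask when such a rule is needed at all. Define the \emph{gain}
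\begin{align}\label{gain}
q=\frac{\max_i\lambda_i}{4\min_i d_i}\ \max_{y\in[0,1]^n}\|\nabla^2f(y)\|.
\end{align}
How small must $q$ be for \eqref{model} to converge \emph{whatever the triggering times are}?

Earlier work suggests two very different answers. The theory of totally asynchronous iterations \cite{CM,BT} rests on contraction in a weighted maximum norm; see \cite{WLB,Cam} for related results on continuous-time networks. For a normalized weight matrix $W$, such contraction requires that $|W|=(|W_{ij}|)$ have spectral radius below one. For linear iterations with arbitrary delays this is also necessary \cite{CM}. In terms of the gain alone it gives $q<n^{-1/2}$. The closest work to ours is that of Bhaya, Kaszkurewicz and Kozyakin \cite{BKK,KBK} on discrete-time Hopfield networks, in which an updated neuron takes its new value at once. There, symmetry of the weights gives stability under asynchronous updating with no loss in $n$. In \eqref{model}, however, a neuron keeps moving on old information long after reading it. Sampled-data criteria such as those of \cite{XSR} control this effect through an upper bound on the sampling intervals, which we do not have.

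We show that the answer lies between the two. Let $q_n$ be the supremum of the numbers $\bar q$ such that every network \eqref{model} with $n$ neurons and $q\le\bar q$ is convergent under every schedule, in the sense of Definition~\ref{def}. Then, for an absolute constant $C$ and all large $n$,
\begin{align}\label{main}
\frac1{8\ln\ln(9n)+11}\le q_n\le\frac{C}{\ln\ln n}.
\end{align}
The lower bound (Theorem~\ref{global}) holds for all $n$. The upper bound (Theorem~\ref{sharp}) is attained within Hopfield networks with equal leaks and equal slopes, self-connections being allowed. Thus a symmetric Hopfield network of arbitrarily small gain can oscillate. Local analysis cannot detect this, because for $q<1$ the equilibrium is locally asymptotically stable under all schedules (Theorem~\ref{local}). To our knowledge, neither bound in \eqref{main} was known.

The two logarithms have different sources. A neuron can be driven to a depth of order at most $\sqrt n$ into saturation, so its output can lag behind its reading by a time $\tau$ of order $\ln n$. Such a lag then costs a factor $\ln\tau$. For this second step we adapt the dyadic proof of the Rademacher--Menshov inequality \cite{KS}, in its square-variation form \cite{LL}. The Hilbert kernel in our construction is also the classical tool for showing that inequality to be sharp.

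Section~\ref{sec2} contains the preliminaries. Section~\ref{sec3} proves convergence and Section~\ref{sec4} constructs the oscillation. Section~\ref{sec5} gives two examples, and Section~\ref{sec6} concludes.

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean or the spectral norm, $s_+=\max\{s,0\}$, and $\ii$ is the imaginary unit. Derivatives at triggering times are taken from the right.

\section{Preliminaries and problem formulation}\label{sec2}

\begin{definition}\label{def}
A \emph{schedule} consists of sequences $0=t^i_0<t^i_1<\cdots$, $i=1,\dots,n$, each tending to infinity. The network is \emph{convergent} under a schedule if, for every $x(0)$, the solution of \eqref{model} tends to an equilibrium of the network with continuous feedback.
\end{definition}

No upper or lower bound on the inter-event times is assumed. As in \cite{LZYC}, all neurons trigger at time zero.

We first normalize. Put $\lambda=\max_i\lambda_i$ and $d=\min_id_i$. Take $\lambda x/2$ as the new state, $2y-\mathbf 1$ as the new output and $dt$ as the new time, and write $d_i$ for $d_i/d$. Let $U$ be $(\lambda/d)(\theta^\top y-f(y))$, expressed in the new output. Then \eqref{model} becomes
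\begin{align}\label{norm}
\begin{cases}
\dot x_i=d_i(u_i-x_i),\quad y_i=h_i(x_i),\\
u_i(t)=p_i(t^i_k)/d_i,\quad t\in[t^i_k,t^i_{k+1}),\\
p(t)=\nabla U(y(t)),
\end{cases}
\end{align}
where $d_i\ge1$, $h_i(s)=\tanh(\lambda_is/\lambda)$ and $\|\nabla^2U\|\le q$ on $[-1,1]^n$. We work with \eqref{norm} from now on. Note that
\begin{align}\label{slope}
0<h_i'\le1,\qquad h_i'(s+z)\le e^{2|z|}h_i'(s).
\end{align}
The equilibria are the zeros of the field $G_i(x)=[\nabla U(y)]_i-d_ix_i$. The usual energy \cite{Hop,FT} is
\[
L(x)=\sum_id_i\int_0^{y_i}h_i^{-1}(s)\,ds-U(y).
\]

\begin{lemma}\label{basic}
Let $q<1$. Then $G$ has a unique zero $x^*$, which is the strict global minimum point of $L$. States $x,x'$ with outputs $y,y'$ satisfy
\begin{align}\label{mono}
(G(x')-G(x))^\top(y-y')\ge(1-q)\|y-y'\|^2.
\end{align}
Along each trajectory, $x$ and $\dot x$ are bounded, and there is $t_*$ such that $|u_i(t)-x_i(t)|\le3\sqrt n$ for all $i$ and $t\ge t_*$.
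\end{lemma}
\begin{IEEEproof}
The map $x\mapsto([\nabla U(y)]_i/d_i)_i$ is a contraction, which gives $x^*$. As a function of $y$, the energy has gradient $-G$ and Hessian at least $(1-q)I$. This gives \eqref{mono} and the minimum property. Finally, $u_i$ stays in a fixed interval of length at most $2q\sqrt n$, and the distance from $x_i$ to that interval decays exponentially.
\end{IEEEproof}

Define the \emph{dissipation} by
\[
\E_i[s,t]=\int_s^t\dot x_i\dot y_i,\qquad \E(T)=\sum_i\E_i[0,T].
\]
Since $\dot y_i^2\le\dot x_i\dot y_i$ and $\|\dot p\|\le q\|\dot y\|$, we have
\begin{align}\label{L2}
\int_0^T\|\dot y\|^2\le\E(T),\qquad\int_0^T\|\dot p\|^2\le q^2\E(T).
\end{align}
The \emph{holding intervals} of neuron $i$ in $[0,T]$ are the intervals $[t^i_k,\min\{t^i_{k+1},T\}]$ with $t^i_k<T$. On each of them $x_i$ moves monotonically toward $u_i$.

\begin{lemma}\label{energy}
With $[a,b]$ running over the holding intervals of neuron $i$ in $[0,T]$,
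\begin{multline}\label{id}
\E(T)=L(x(0))-L(x(T))\\
-\sum_i\sum_{[a,b]}\int_a^b\dot p_i(s)\big(y_i(b)-y_i(s)\big)\,ds.
\end{multline}
\end{lemma}
\begin{IEEEproof}
We have $\dot L=\sum_i\dot y_i(d_ix_i-p_i)$. On $[a,b)$, $d_ix_i-p_i=-\dot x_i-(p_i-p_i(a))$. Integrate the term $\dot y_i(p_i-p_i(a))$ by parts.
\end{IEEEproof}

\section{Convergence under every schedule}\label{sec3}

In this section it is enough that $f$ be of class $C^2$.

\begin{theorem}\label{global}
If $q\le1/(8\ln\ln(9n)+11)$, then $x(t)\to x^*$ for every schedule and every initial state.
\end{theorem}

\begin{theorem}\label{local}
Let $q<1$. For every $\varepsilon>0$ there is $\delta>0$ such that, under every schedule, $\|x(0)-x^*\|<\delta$ implies $\|x(t)-x^*\|\le\varepsilon$ for all $t$ and $x(t)\to x^*$.
\end{theorem}

The proofs rest on three propositions. The first concerns a single neuron.

\begin{proposition}\label{one}
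(i) If $\underline u\le u_i\le\overline u$ on $(s,t)$, then
\[
|y_i(t)-y_i(s)|\le\sqrt{2\E_i[s,t]}+\overline u-\underline u.
\]
(ii) Let $[a,b]$ be a holding interval of neuron $i$, $s\in[a,b)$ and $|u_i(s)-x_i(s)|\le\rho$. Then
\[
|y_i(b)-y_i(s)|\le\kappa(\rho)|\dot y_i(s)|,\qquad\kappa(\rho)=\frac{e^{2\rho}-1}{2\rho}.
\]
\end{proposition}
\begin{IEEEproof}
(i) By symmetry, assume $x_i(t)>x_i(s)$. Then $x_i(t)\le\overline u$, because $x_i$ decreases whenever it exceeds $\overline u$. Put $w=(h_i(\underline u)-y_i)_+$. Where $w>0$ we have $\dot x_i\ge\underline u-x_i\ge w$, so $-\frac12\frac{d}{dt}w^2=w\dot y_i\le\dot x_i\dot y_i$. Hence $w(s)\le w(t)+\sqrt{2\E_i[s,t]}$, and
\begin{align*}
y_i(t)-y_i(s)&\le y_i(t)-h_i(\underline u)+w(s)\\
&\le\big(y_i(t)-h_i(\underline u)\big)_++\sqrt{2\E_i[s,t]}.
\end{align*}
The first term is at most $\overline u-\underline u$.

(ii) Let $z=|u_i(s)-x_i(s)|$. The state moves by at most $z$ during $[s,b]$. By \eqref{slope}, the output moves by at most $h_i'(x_i(s))(e^{2z}-1)/2\le\kappa(\rho)h_i'(x_i(s))z$. Finally, $z\le|\dot x_i(s)|$.
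\end{IEEEproof}

Fix $T>0$ and an integer $J\ge0$. For a Lipschitz path $\phi:[0,T]\to\R^n$, define
\[
V(\phi)^2=\sum_i\ \sup_{\mathcal F_i}\sum_{[s,t]\in\mathcal F_i}|\phi_i(t)-\phi_i(s)|^2<\infty.
\]
Here $\mathcal F_i$ ranges over finite families of nonoverlapping subintervals of $[0,T]$, each of length at most $2^J$. Each coordinate chooses its own family, so the gain does not directly bound $V(p)$ by $V(y)$.

\begin{proposition}\label{var}
If $\epsilon=\sqrt2(J+1)q<1$, then
\[
V(p)\le\frac{\sqrt2(2J+3)q}{1-\epsilon}\sqrt{\E(T)}.
\]
\end{proposition}
\begin{IEEEproof}
Given $[s,t]$, let $a$ be the first triggering time of neuron $i$ in it, with $a=t$ if there is none. On $(s,a)$ the function $u_i$ is constant. On $(a,t)$ its values are among those of $p_i/d_i$ on $[s,t]$. Applying Proposition~\ref{one}(i) to both parts gives
\[
|y_i(t)-y_i(s)|\le2\sqrt{\E_i[s,t]}+|p_i(t')-p_i(s')|
\]
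for some $[s',t']\subseteq[s,t]$. By Minkowski's inequality,
\begin{align}\label{Vy}
V(y)\le2\sqrt{\E(T)}+V(p).
\end{align}

Let $\mathcal I_j$ be the family of intervals $[l2^j,(l+1)2^j]\subseteq[0,T]$, $l\in\Z$. Write $\phi(I)$ for the increment of $\phi$ over $I$. An interval $[s,t]$ of length at most $2^J$ splits into at most two members of each $\mathcal I_j$, $0\le j\le J$, and a remainder of total length at most $2$. Therefore
\begin{multline*}
|p_i(t)-p_i(s)|\le\Big(2\int_s^t\dot p_i^2\Big)^{1/2}\\
+\sum_{j=0}^J\Big(2\sum_{I\in\mathcal I_j,\,I\subseteq[s,t]}p_i(I)^2\Big)^{1/2}.
\end{multline*}
The family $\mathcal I_j$ is common to all neurons, so
\[
\sum_{I\in\mathcal I_j}\|p(I)\|^2\le q^2\sum_{I\in\mathcal I_j}\|y(I)\|^2\le q^2V(y)^2.
\]
Minkowski's inequality and \eqref{L2} now give $V(p)\le\sqrt2q\sqrt{\E(T)}+\epsilon V(y)$. Substitute \eqref{Vy} and solve for $V(p)$.
\end{IEEEproof}

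Bounded dissipation does not immediately give convergence, because a neuron may wait arbitrarily long between readings. The same difficulty arises for free-steering relaxation \cite{OR}, and here too it is overcome by convexity.

\begin{proposition}\label{finite}
If $q<1$ and $\sup_T\E(T)<\infty$, then $x(t)\to x^*$.
\end{proposition}
\begin{IEEEproof}
Since $x$ is bounded, $h_i'(x_i)$ is bounded away from zero, so $\dot x\in L^2(0,\infty)$. Let $K$ be a Lipschitz constant of $t\mapsto G(x(t))$. On a holding interval starting at $a$ we have $\dot x_i(t)=e^{-d_i(t-a)}G_i(x(a))$. Thus, whether or not further events occur,
\[
|\dot x_i(t^i_k+s)|\ge e^{-d_i}\big(|G_i(x(t^i_k))|-Ks\big),\quad0\le s\le1.
\]
Square integrability forces
\begin{align}\label{res}
G_i(x(t^i_k))\to0\quad(k\to\infty).
\end{align}
Hence $\dot x(t)\to0$ and $u(t)-x(t)\to0$.

We prove the following claim by induction on $r$. \emph{If $s_\nu\le t_\nu$, $s_\nu\to\infty$, and at most $r$ different neurons trigger in each $(s_\nu,t_\nu)$, then $x(t_\nu)-x(s_\nu)\to0$.} Splitting into finitely many subsequences, we may assume that the set $\mathcal A$ of these neurons is independent of $\nu$. For $i\notin\mathcal A$,
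\[
|x_i(t_\nu)-x_i(s_\nu)|\le|u_i(s_\nu)-x_i(s_\nu)|\to0.
\]
This settles $r=0$. For $i\in\mathcal A$, let $s_\nu'$ and $t_\nu'$ be its first and last triggering times in $(s_\nu,t_\nu)$. At most $r-1$ neurons trigger in $(s_\nu,s_\nu')$, and the same holds for $(t_\nu',t_\nu)$. The induction hypothesis and \eqref{res} give $G_i(x(s_\nu))\to0$ and $G_i(x(t_\nu))\to0$. So for the states $x(s_\nu)$ and $x(t_\nu)$, each term of the inner product in \eqref{mono} tends to zero. Thus $y(t_\nu)-y(s_\nu)\to0$, and the claim follows because $x$ is bounded.

For $r=n$ the claim is the Cauchy criterion. By \eqref{res}, the limit is $x^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{global}]
Take $J=\lceil\log_2\ln(3\sqrt n)\rceil$ and $\tau=2^J$. Then $e^\tau\ge3\sqrt n$ and $J\le\log_2\ln(9n)$. Consequently
\begin{align}\label{num}
(4J+9.2)q+\epsilon\le(5.42J+10.62)q<1.
\end{align}
Split each integral in \eqref{id} at $c=\min\{b,a+\tau\}$.

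The part over $[a,c]$ equals
\[
\int_a^b\dot y_i(t)\big(p_i(\min\{t,c\})-p_i(a)\big)\,dt.
\]
Since $y_i$ is monotone on $[a,b]$, Proposition~\ref{one}(i) bounds its modulus by $\sqrt{2\E_i[a,b]}\,\max_{[a,c]}|p_i-p_i(a)|$. By the Cauchy--Schwarz inequality, these parts contribute at most $\sqrt{2\E(T)}\,V(p)$ in total.

If $s\in(c,b)$ and $s\ge t_*+\tau$, then neuron $i$ has not triggered in $(s-\tau,s]$. Lemma~\ref{basic} gives $|u_i(s)-x_i(s)|\le3\sqrt n\,e^{-\tau}\le1$. By Proposition~\ref{one}(ii), \eqref{L2} and $\kappa(1)<3.2$, these times contribute at most $3.2q\,\E(T)$. The remaining times satisfy $s<t_*+\tau$, and their contribution is bounded independently of $T$.

The energy is bounded along the trajectory. Proposition~\ref{var} therefore gives a constant $C_0$, independent of $T$, with
\[
\E(T)\le C_0+\frac{(4J+9.2)q}{1-\epsilon}\,\E(T).
\]
By \eqref{num}, $\E$ is bounded, and Proposition~\ref{finite} applies.
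\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{local}]
Choose $\rho>0$ with $q\kappa(\rho)<1$. Choose a closed ball $\mathcal B$ about $x^*$, of radius at most $\varepsilon$, such that $|[\nabla U(y')]_i/d_i-x_i|\le\rho$ for all $i$ and $x,x'\in\mathcal B$. If the trajectory stays in $\mathcal B$ on $[0,T]$, then \eqref{L2}, \eqref{id} and Proposition~\ref{one}(ii) give
\[
L(x(T))+(1-q\kappa(\rho))\E(T)\le L(x(0)).
\]
Choose $\delta$ so that $x(0)\in\mathcal B$ and $L(x(0))<\min_{\partial\mathcal B}L$. Then the trajectory never reaches $\partial\mathcal B$ and $\E$ is bounded. Proposition~\ref{finite} completes the proof.
\end{IEEEproof}

\section{Oscillation at small gain}\label{sec4}

Consider the Hopfield network
\begin{align}\label{hop}
\dot x_i(t)=-x_i(t)+[Wy(t^i_k)]_i+b_i,\quad y_i=\tanh x_i,
\end{align}
with $W=W^\top$. It is the normalized form of \eqref{model} with $d_i=1$, $\lambda_i=2$, $f(y)=-y^\top Wy$ and $\theta=b-W\mathbf 1$. Its gain is $\|W\|$.

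\begin{theorem}\label{sharp}
There is an absolute constant $C$ with the following property. For every sufficiently large $n$, there are a network \eqref{hop} with $n$ neurons and $\|W\|\le C/\ln\ln n$, a schedule, and an initial state whose trajectory is periodic and nonconstant after a finite time. The inter-event times are bounded and are at least $1$.
\end{theorem}

We prescribe the oscillation first and then find the weights. It is a travelling wave made of three kinds of neurons. A \emph{relay} reads its input while deeply saturated and responds much later. An \emph{amplifier} alternately follows and holds its input, and so creates the large slow signal that saturates the relays. A \emph{balancer} corrects the remaining asymmetry of the weights.

\subsection{From Periodic Profiles to Weights}

Let $\alpha>0$ be sufficiently small. In this section, $C$ and the constants in $O(\cdot)$ are absolute. Set
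\begin{gather*}
\tau=\lceil e^{1/\alpha}\rceil,\qquad Z=\alpha^{-\tau},\qquad N=\lceil Z^{2/\alpha}\rceil,\\
S=4N,\qquad m=S^8.
\end{gather*}
Thus $1/\alpha\le\tau\le Z\le S^{\alpha/2}$. All events will occur at times $t\ln(1/\alpha)$ with $t\in\Z$, and we label these times by the \emph{step} $t$. If $u_i(t)$ is the value held after step $t$, then exactly
\begin{align}\label{step}
x_i(t+1)=\alpha x_i(t)+(1-\alpha)u_i(t).
\end{align}

A \emph{signal} is a sequence $\phi:\Z\to\R$ with $\phi(t+S)=-\phi(t)$. Put $\Delta\phi(t)=\phi(t+1)-\phi(t)$. For $\omega$ in
\[
\Omega=\{\pi k/S:\ k\text{ odd},\ |k|<S\},
\]
let $\hat\phi(\omega)=\sum_t\phi(t)e^{-\ii\omega t}$, summed over any $S$ consecutive integers. Then $\phi(t)=S^{-1}\sum_\Omega\hat\phi(\omega)e^{\ii\omega t}$ and
\begin{align}\label{diff}
\tfrac2\pi|\omega||\hat\phi|\le|\widehat{\Delta\phi}|\le|\omega||\hat\phi|.
\end{align}
We also use Abel's bound: a finite sum $\sum_{j\ge j_0}a_je^{\ii\omega j}$ with nonnegative decreasing $a_j$ has modulus at most $\pi a_{j_0}/|\omega|$.

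\begin{definition}\label{prof}
A \emph{profile} is a pair of signals $(X,P)$ with $X\ne0$ such that $u=X+\Delta X/(1-\alpha)$ satisfies, at each $t$, either $u(t)=P(t)$ or $u(t)=u(t-1)$. Its output is $Y=\tanh X$.
\end{definition}

The signals $X$ and $u$ satisfy \eqref{step}. A profile therefore describes a neuron that has input $P$ and triggers exactly when $u(t)=P(t)$. This set of steps is $S$-periodic. It is nonempty, since a constant $u$ would force $u=0$ and $X=0$.

Given profiles $(X_a,P_a)$, $a=1,2,3$, take multiplicities $(m_1,m_2,m_3)=(1,m,1)$. Introduce neurons $(a,l,j)$ with $1\le l\le m_a$ and $0\le j<S$. Let $\bar x(t)$ have the entries $X_a(t+j)$, and define $\bar y(t)$, $\bar u(t)$ and $\bar p(t)$ in the same way from $Y_a$, $u_a$ and $P_a$. Put
\[
\Gamma_a(\omega)=m_a\im\big(\overline{\hat Y_a(\omega)}\,\hat P_a(\omega)\big).
\]

\begin{proposition}\label{real}
Suppose that $\chi>0$ and, on $\Omega$,
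\[
\sum_am_a|\hat P_a|^2\le\chi^2\sum_am_a|\hat Y_a|^2,\qquad\sum_a\Gamma_a=0.
\]
Then there is a real symmetric $W_0$ with $\|W_0\|\le2\chi$ and $W_0\bar y(t)=\bar p(t)$ for all $t\in\Z$.
\end{proposition}
\begin{IEEEproof}
For finitely many real $c_t$, put $z=\sum c_t\bar y(t)$, $w=\sum c_t\bar p(t)$ and $c(\omega)=\sum c_te^{\ii\omega t}$. As signals in $j$, the components of $z$ and $w$ have the transforms $c\hat Y_a$ and $c\hat P_a$. Parseval's identity gives $\|w\|\le\chi\|z\|$. For a second such pair $z',w'$, it gives
\[
z'^\top w-w'^\top z=\frac{2\ii}{S}\sum_\Omega\overline{c'}c\sum_a\Gamma_a=0.
\]
Let $\Pi$ be the orthogonal projection onto the span of the $\bar y(t)$. We have shown that $z\mapsto w$ defines a matrix $F=F\Pi$ with $\|F\|\le\chi$ and $\Pi F$ symmetric. Take $W_0=F+F^\top(I-\Pi)=F+F^\top-\Pi F$.
\end{IEEEproof}

\subsection{Construction of the Profiles}

Put $\omega_1=\pi/S$, and for $\omega\in\Omega$ put
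\[
K=K(\omega)=\min\{N,\lceil1/|\omega|\rceil\}.
\]
Note that $K(\omega_1)=N$ and $K|\omega|\le1+\pi$.

\begin{proposition}[Relay]\label{relay}
There is a profile $(X_1,P_1)$ such that $|X_1|\le Z$,
\[
|\hat P_1|\le C\alpha K^\alpha/|\omega|,\qquad|\Gamma_1|\le C\alpha^2|\omega|^{-3/2},
\]
and $|\hat Y_1|\ge1/(3|\omega|)$ whenever $|\omega|\ge S^{-1/2}$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: the state.} Let $\sigma(s)=Z\sin\omega_1s$. Define $s_0\in(0,S/2)$ by
\begin{align}\label{s0}
\sigma(s_0)=Z-\frac{\ln\cosh Z}{\tanh Z}.
\end{align}
The right side tends to $\ln2$ as $\alpha\to0$. So $\ell=\lceil s_0\rceil$ is of order $S/Z$, and $0<\sigma(\ell)\le1$. Set
\[
X_1(t)=\begin{cases}
-Z\alpha^{t+\ell},&-\ell\le t<0,\\
\sigma(t),&0\le t\le S/2,\\
Z,&S/2\le t\le S-\ell.
\end{cases}
\]
Then $u_1=0$ for $-\ell\le t\le-2$, and $u_1=Z$ for $S/2\le t<S-\ell$. To obtain a profile, we need $P_1=u_1$ only at $t=-\ell$ and on $\mathcal T=\{-1,\dots,S/2\}$.

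\emph{Step 2: the output.} The signal $Y_1$ is nondecreasing on $[-\ell,S-\ell]$, so $|\hat Y_1|\le\pi/|\omega|$ by \eqref{diff}. On $[-\ell,0)$ the values of $\Delta Y_1$ sum to less than $1$, and one of them is $\tanh1-\tanh\alpha\ge3/4$. Their contribution to $\widehat{\Delta Y_1}$ thus has modulus at least $1/2$. On $[0,S-\ell)$, $\Delta Y_1$ is nonincreasing by concavity and is at most $\pi Z/S$. By Abel's bound, this range contributes $O(Z/(S|\omega|))$. This proves the lower bound on $|\hat Y_1|$.

Next, compute $\re\hat Y_1(\omega_1)$ over $-S/2\le t<S/2$. The terms with $-\ell\le t<0$ contribute $O(\tau)$. The other terms form sums of functions with variation $O(1)$, which we compare with integrals:
\begin{align}
\re\hat Y_1(\omega_1)={}&\int_0^{S/2}\tanh(\sigma(s))\cos\omega_1s\,ds\nonumber\\
&-\tanh Z\int_{s_0}^{S/2}\cos\omega_1s\,ds+O(\tau)\nonumber\\
={}&O(\tau).\label{phase}
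\end{align}
Indeed, by \eqref{s0}, both integral terms equal $(\ln\cosh Z)/(Z\omega_1)$.

\emph{Step 3: the input.} Define
\[
H(t)=\sum_{0<|j|\le\tau}\frac{Y_1(t+\tau+j)+Y_1(t-\tau-j)}{j}.
\]
Then
\[
\hat H=-4\sin(\omega\tau)\Big(\sum_{j=1}^\tau\frac{\sin j\omega}{j}\Big)\hat Y_1.
\]
The multiplier is real, and it is $O(1)$ because the partial sums of $\sum\sin(j\omega)/j$ are uniformly bounded. At $t=-\ell$, all the values $Y_1(t-\tau-j)$ equal $-\tanh Z$, and their terms cancel. Hence
\[
H(-\ell)=\sum_{j=1}^\tau\frac{\tanh\alpha^{-j}-\tanh\alpha^j}{j}\ge\frac{\ln\tau}2\ge\frac1{2\alpha}.
\]
Put $\beta=\sigma(\ell)/H(-\ell)\in(0,2\alpha]$ and
\[
P_1=\sigma+\beta H+\eta.
\]
Here $\eta$ is the signal equal to $u_1-\sigma-\beta H$ on $\mathcal T$ and to zero elsewhere in $[-\ell,S-\ell)$. Then $P_1(-\ell)=0=u_1(-\ell)$ and $P_1=u_1$ on $\mathcal T$, as required.

On $\mathcal T$, the difference $u_1-\sigma$ is $O(Z/S)$, and it is monotone apart from the two endpoints. Within distance $2\tau$ of $\mathcal T$, both the supremum and the variation of $\Delta Y_1$ are $O(Z/S)$. For $t\ge0$ this follows from Step 2, and the values at the negative $t$ in question sum to at most $Z\alpha^{\ell-2\tau-1}\le Z/S$. Moreover, $H$ is a linear combination of shifts of $\Delta Y_1$ by at most $2\tau$, with coefficients of total modulus at most $4\tau$. So $\eta$ has variation $O(\tau Z/S)$ over $S$ consecutive steps, and
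\[
|\hat\eta|\le C\tau Z/(S|\omega|).
\]

The transform $\hat\sigma$ equals $\mp\ii ZS/2$ at $\pm\omega_1$ and vanishes elsewhere. Since $\alpha N^\alpha\ge\alpha Z^2\ge Z$, the bound on $\hat P_1$ follows. The term $\beta H$ contributes nothing to $\Gamma_1$. By \eqref{phase}, $\sigma$ contributes $O(\tau ZS)$ at $\pm\omega_1$. Therefore
\[
|\Gamma_1|\le\frac{C\tau Z}{S\omega^2}\le\frac{C\tau Z}{\sqrt S}|\omega|^{-3/2}\le C\alpha^2|\omega|^{-3/2}.
\]
\end{IEEEproof}

\begin{proposition}[Amplifier]\label{amp}
There is a profile $(X_2,P_2)$ such that $|X_2|\le1$,
\[
\sqrt m|\hat P_2|\le C\alpha K^\alpha/|\omega|,\qquad|\Gamma_2|\le C\alpha^2|\omega|^{-3/2},
\]
and $\sqrt m|\hat Y_2|\ge(K^\alpha-2)/|\omega|$.
\end{proposition}
\begin{IEEEproof}
Let $B(j)=\sum_{l=1}^jl^{\alpha-1}$, with $B(0)=0$. Let $R$ and $Q$ be the odd signals given on $0\le t\le2N$ by
\begin{align*}
R(t)&=\alpha\big(B(N)-B(|t-N|)\big),\\
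Q(t)&=R(\min\{t,N\}).
\end{align*}
Then $Q=R$ on $[-N,N]$, $Q$ is constant on $[N,3N]$, and $|Q|\le S$. Hence
\[
X_2=\artanh\frac{Q}{\sqrt m},\qquad P_2=u_2+\frac{R-Q}{\sqrt m}
\]
is a profile, and $\sqrt m\,Y_2=Q$. Since $\sqrt m\,X_2=Q+O(S^{-5})$,
\begin{align}\label{P2}
\sqrt m\,\hat P_2=\hat R+\frac{\widehat{\Delta Q}}{1-\alpha}+O(S^{-4}).
\end{align}

An odd signal satisfies
\[
\widehat{\Delta\phi}=2e^{\ii\omega/2}\sum_{t=0}^{2N-1}\Delta\phi(t)\cos\omega(t+\tfrac12).
\]
Put $A=\sum_{j=1}^Nj^{\alpha-1}e^{\ii\omega(j-1/2)}$. Since $\omega N$ is an odd multiple of $\pi/4$, we obtain
\begin{align*}
|\widehat{\Delta Q}|&=\sqrt2\,\alpha\,|\re A\pm\im A|,\\
|\widehat{\Delta R}|&=2\sqrt2\,\alpha\,|\im A|.
\end{align*}
Use $|e^{\ii s}-1|\le|s|$ for $j\le K$, and Abel's bound for $j>K$. Terms with $j>K$ occur only if $K\ge1/|\omega|$, so
\[
A=B(K)+O(K^\alpha).
\]
Also $(K^\alpha-1)/\alpha\le B(K)\le4K^{1/4}$ for $\alpha\le1/4$. For small $\alpha$ it follows that
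\begin{gather*}
K^\alpha-2\le|\widehat{\Delta Q}|\le C\alpha|\omega|^{-1/4},\\
|\widehat{\Delta R}|\le C\alpha K^\alpha.
\end{gather*}
With \eqref{diff} and \eqref{P2}, these give the bounds on $\hat Y_2$ and $\hat P_2$. Both $\hat Q$ and $\hat R$ are purely imaginary, so $R$ contributes nothing to $\Gamma_2$. Thus $|\Gamma_2|\le C\alpha|\omega|^{-1/4}|\hat Q|\le C\alpha^2|\omega|^{-3/2}$.
\end{IEEEproof}

\begin{proposition}[Balancer]\label{bal}
There is a profile $(X_3,P_3)$ such that $|X_3|\le\alpha$, $|\hat P_3|\le C\alpha/|\omega|$ and $\Gamma_1+\Gamma_2+\Gamma_3=0$.
\end{proposition}
\begin{IEEEproof}
Set
\[
X_3(t)=\alpha\Big(1-\frac{2\alpha^t}{1+\alpha^S}\Big),\qquad0\le t\le S.
\]
Then $X_3(S)=-X_3(0)$ and $u_3=\alpha$ on $[0,S)$. The only condition for a profile is therefore $P_3(0)=\alpha$. We have $Y_3(0)=-\alpha+O(\alpha^2)$ and $\widehat{\Delta Y_3}=2\alpha+O(\alpha^2)$, so
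\[
\alpha/|\omega|\le|\hat Y_3|\le C\alpha/|\omega|.
\]
Define $\zeta$ by
\[
\hat\zeta=-\ii(\Gamma_1+\Gamma_2)\big/\,\overline{\hat Y_3}.
\]
It is a real signal, because $\Gamma_1+\Gamma_2$ is real and odd in $\omega$. By Propositions~\ref{relay} and~\ref{amp}, $|\hat\zeta|\le C\alpha|\omega|^{-1/2}$. Fourier inversion then gives $|\zeta(0)|\le C\alpha$. Take
\[
P_3=\zeta+\frac{\alpha-\zeta(0)}{Y_3(0)}\,Y_3.
\]
Then $P_3(0)=\alpha$. The coefficient of $Y_3$ is real and $O(1)$, which gives the remaining assertions.
\end{IEEEproof}

\subsection{Completion of the Proof}

\begin{IEEEproof}[Proof of Theorem~\ref{sharp}]
If $K^\alpha\ge4$, Proposition~\ref{amp} gives $\sqrt m|\hat Y_2|\ge K^\alpha/(2|\omega|)$. If $K^\alpha<4$, then $K<4^{1/\alpha}\le\sqrt N$, so $|\omega|\ge S^{-1/2}$. In this case Proposition~\ref{relay} gives $|\hat Y_1|\ge K^\alpha/(12|\omega|)$. In both cases each $\sqrt{m_a}|\hat P_a|$ is at most $C\alpha K^\alpha/|\omega|$. So Proposition~\ref{real} applies with $\chi=C\alpha$. The resulting network has $S(m+2)\le S^{10}$ neurons, weights $W_0$, zero biases and the nonconstant $2S$-periodic motion $(\bar x,\bar u)$.

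It remains to enter this motion from a start at which all neurons trigger. Put $r=\bar u(0)-\bar p(0)$. The entries of $\bar u$ are at most $S$ in modulus and $\|\bar y(t)\|\le S^5$, so $\|r\|\le2S^6$. Add $M=S^{14}$ identical neurons. Join each of them symmetrically to the old neurons by the weight vector $v=r/(M\tanh1)$, and give it the bias $-v^\top\bar y(1)$. Let all weights among the new neurons, including the diagonal ones, equal $w/M$, where
\[
w\tanh1+v^\top\big(\bar y(0)-\bar y(1)\big)=-\frac{\alpha}{1-\alpha}.
\]
Then $|w|\le C\alpha$ and $\sqrt M\|v\|\le C/S$. The enlarged weight matrix $W$ is symmetric, and $\|W\|\le C\alpha$.

Start the old neurons at $\bar x(0)$ and the new ones at $1$. At step $0$ the old neurons read $\bar p(0)+r=\bar u(0)$, and the new ones read $-\alpha/(1-\alpha)$. By \eqref{step}, the states at step $1$ are $\bar x(1)$ and $0$. Let the new neurons trigger at the steps $1+2Sk$, $k\ge0$, and let the old ones trigger as their profiles prescribe. By induction, the new neurons read $0$ at each of these steps and stay at $0$, while the old ones follow $\bar x$. All inter-event times lie between $\ln(1/\alpha)$ and $2S\ln(1/\alpha)$.

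We have used at most $S^{15}$ neurons, and
\[
\ln\ln S^{15}=1/\alpha+O(\ln(1/\alpha))\le2/\alpha.
\]
Given a large $n$, take $\alpha=2/\ln\ln n$. Add uncoupled neurons, triggering at every step, until there are exactly $n$.
\end{IEEEproof}

\section{Examples}\label{sec5}

\noindent{\bf Example 1:} Let $n$ be a power of two. In \eqref{hop}, let $W$ be $q/\sqrt n$ times the symmetric Sylvester--Hadamard matrix. Then $\|W\|=q$, while $|W|$ has spectral radius $q\sqrt n$. For $n=2^{20}$, the maximum-norm criterion requires $q<1/1024$. Theorem~\ref{global} gives global convergence under every schedule for $q\le1/34$. The improvement comes from cancellation between weights of opposite signs. For nonnegative weights the maximum-norm criterion is the stronger one.

\noindent{\bf Example 2:} Take one neuron in \eqref{hop}, with $W=-q$, $b=0$ and $t_k=kT$. The map from $x(t_k)$ to $x(t_{k+1})$ has derivative $e^{-T}-q(1-e^{-T})$ at the equilibrium. If $q>1$ and $T$ is large, this is less than $-1$, and the equilibrium is unstable. Adding uncoupled neurons shows that the constant $1$ in Theorem~\ref{local} cannot be increased for any $n$.

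\section{Conclusion}\label{sec6}

For the networks \eqref{model}, the critical gain for local stability under all schedules is $1$. The critical gain for global convergence under all schedules is of order $1/\ln\ln n$, both for analytic costs and for quadratic ones. We have not determined whether $q_n\ln\ln n$ has a limit. The oscillation of Theorem~\ref{sharp} uses a specially chosen schedule, and we make no claim about its stability. It shows that no bound on the gain independent of $n$ can replace restrictions on the triggering times.

\end{document}
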